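# Network Lasso in nearly linear time on graphs without long paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network Lasso couples $p$-dimensional parameters through Euclidean norms along the $m$ edges of a graph with $n$ nodes. We propose a Rotated Dual Splitting (RDS) algorithm for its proximity operator. RDS rotates the coordinates at random and solves independent problems on small blocks of coordinates. If the longest path has $\ell$ nodes, blocks of size $O(\ell\log n)$ halve the expected dual error in each iteration, for all data and weights and with no rank condition. The proximity operator can then be computed to high accuracy in $\tilde O(mp\ell^4)$ expected arithmetic operations, and in $\tilde O(np\min\{p,\ell\}^2)$ on trees. This is nearly linear when $\ell$ is polylogarithmic, and it extends the nearly linear bound for the geometric median from stars to all such graphs. For smooth, strongly convex losses with condition number $\kappa$ and for fixed $\ell$, the network Lasso is solved in $\tilde O(\sqrt\kappa)$ communication rounds. A second algorithm takes $\tilde O(mp+n^{O(1)})$ operations on every graph. Finally, on paths with arbitrary node weights, the proximity problem is at least as hard as solving dense linear systems.

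**Key words.** Decentralized optimization, network Lasso, geometric median, dimension reduction

**MSC codes.** 65K10, 90C25, 68W20

## 1. Introduction.

In many distributed learning tasks, every node fits its own model and neighboring models are expected to agree. Hallac, Leskovec and Boyd [10] formalized this as the network Lasso

$$\min_{X\in\mathbb R^{n\times p}}F(X):=\sum_{i=1}^n f_i(x_i)+\sum_{e=\{i,j\}\in\mathcal E}w_e\|x_i-x_j\|. \tag{1.1}$$

Here $G=(\mathcal V,\mathcal E)$ has $n$ nodes and $m$ edges, $x_i$ is the $i$-th row of $X$, $f_i$ is a local loss, and $\|\cdot\|$ is the Euclidean norm.

Tang, Liu and Mao [20] solve (1.1) with their multi-consensus decentralized primal-dual fixed point (MD-PDFP) algorithm, which avoids the $p\times p$ matrix inversions of ADMM. They write the penalty as $h(Bx)$, with $B$ built from the incidence matrix. For $L$-smooth, $\mu$-strongly convex losses, their Theorem 3.4 gives

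$$O\big(\max\{L/\mu,\kappa_B\}\log(1/\varepsilon)\big)\ \text{iterations},\qquad \kappa_B=\lambda_{\max}(BB^\top)/\lambda_{\min}(BB^\top).$$

The theorem needs $B$ to have full row rank, so $G$ must be a tree. Even then, with unit weights, $\kappa_B\ge(n-1)/2$ on every tree (Remark 3.9). We ask when the cost can be kept linear in $p$ while both the rank condition and $\kappa_B$ are removed.

Our answer is in terms of the number $\ell$ of nodes on a longest simple path of $G$.

- On every graph, the proximity problem in $\mathbb R^p$ reduces to $O(\log(1/\varepsilon))$ batches of problems of the same type in dimension $O(\ell\log n)$ (Theorem 3.3).
- When $\ell$ is polylogarithmic, this gives a running time that is nearly linear in $mp$ (Theorem 3.5).
- When $\ell$ is fixed and the losses are smooth and strongly convex, (1.1) is solved in $\tilde O(\sqrt\kappa)$ rounds, with $O(p)$ numbers per edge per round (Theorem 3.8).
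- With arbitrary node weights, a nearly linear bound for long paths would give a nearly quadratic algorithm for dense linear systems (Theorem 3.10).

**Related work.** The closest result is the algorithm of Cohen, Lee, Miller, Pachocki and Sidford [7], which finds the geometric median of $n$ points in $\mathbb R^p$ in time $O(np\log^3(n/\varepsilon))$. That problem is a star with pinned leaves. Their interior point method uses the fact that the Hessian has only one flat direction.

For $p=1$, trees are solved in $O(n\log n)$ time [12]. The small-treewidth solver of Dong, Lee and Ye [8] yields a bound on trees that is nearly linear in $n$ but cubic in $p$ (see Lemma B.2). General methods for sums of norms use $\tilde O(\sqrt m)$ Newton steps [22], or $\tilde O(m^{1/3})\,\mathrm{poly}(1/\varepsilon)$ linear solves [6]. Primal-dual splitting has local linear rates under a nondegeneracy condition [14]. We know of no earlier high-accuracy bound that is nearly linear in both $n$ and $p$, even for trees of depth two.

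Several ingredients are classical: dividing edge capacities among commodities [11], iterative refinement [1], sketching as a preconditioner [16], Hadamard mixing [2], determinant formulas for least squares [5], and compact polyhedral approximations [4, 23]. The new step is to show that, after a random rotation, one explicit division of the capacities captures a constant fraction of the dual error.

Section 2 describes the algorithm and its applications, and Section 3 states the results. All proofs are in the appendices.

## 2. Rotated Dual Splitting.

Let $H\in\mathbb R^{m\times n}$ be the unweighted signed incidence matrix of $G$. For node weights $a_i>0$, let $A=\operatorname{diag}(a_i)$ and $\|X\|_A^2=\sum_i a_i\|x_i\|^2$. A proximal gradient step for (1.1) requires solving

$$\min_{X}\ P(X):=\tfrac12\|X-Y\|_A^2+\sum_e w_e\|(HX)_e\|. \tag{2.1}$$

Let $X^*$ be its minimizer and $P^*$ its minimum. We call $X$ an *$\varepsilon$-solution* if $P(X)-P^*\le\varepsilon\|Y\|_A^2$.

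For $V\in\mathbb R^{m\times p}$ with rows $v_e$, put $X(V)=Y-A^{-1}H^\top V$. The dual of (2.1) is

$$\min_V\ Q(V):=\tfrac12\|X(V)\|_A^2\quad\text{subject to}\quad\|v_e\|\le w_e,\ e\in\mathcal E. \tag{2.2}$$

Every dual solution $V^*$ satisfies $X(V^*)=X^*$. Thus $X^*$ is the point of least $A$-norm in a convex set, and every feasible $V$ satisfies

$$Q(V)-Q^*\ge\tfrac12\|X(V)-X^*\|_A^2. \tag{2.3}$$

Problem (2.2) is invariant under rotations of $\mathbb R^p$, and its objective is a sum over columns. Only the constraints couple the columns.

Fix a block size $q$. If $p\le q$, reset $q=p$ and take $N=1$. Otherwise, append fewer than $p$ zero columns so that $p=qN$ with $N$ a power of two. Write $Z^b$ for the $b$-th block of $q$ columns of a matrix $Z$. We use the random orthogonal matrix

$$\Omega=\operatorname{diag}(O_1,\dots,O_N)\,(W\otimes I_q), \tag{2.4}$$

where the $O_c$ are independent uniformly random $q\times q$ orthogonal matrices, and $W$ is the Walsh–Hadamard matrix with entries $\pm N^{-1/2}$.

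**Algorithm 2.1 (RDS).** Given a tolerance $\eta\ge0$, set $V_0=0$. For $t=0,\dots,T-1$, with $V=V_t$:

1. Draw a fresh $\Omega$ from (2.4).
2. Compute the slacks $s_e=w_e^2-\|v_e\|^2$ and the block radii
$$r_{e,b}^2=\|(v_e\Omega)^b\|^2+s_e/N.$$
3. For each $b$, consider the $q$-dimensional problem (2.2) with data $(Y\Omega)^b$ and radii $r_{e,b}$. Find a feasible $U^b$ with objective error at most $\eta/N$.
4. Set $V_{t+1}=(U^1,\dots,U^N)\,\Omega^\top$.

Output $X(V_T)$.

Every iterate is feasible, because $\sum_b r_{e,b}^2=w_e^2$. We next list three settings in which $\ell$ is small.

**2.1. Hierarchical networks.** On a tree, $\ell$ is the diameter plus one. The two-star network in the experiments of [20] has $\ell=4$ for every $n\ge 4$. Balanced trees have $\ell=O(\log n)$.

**2.2. Networks with hubs.** Suppose that every edge touches one of $k$ hubs. Then $\ell\le2k+1$. Such graphs typically have many cycles, so $B$ does not have full row rank.

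**2.3. Shortest networks.** Pin a nonempty set $\mathcal T$ of nodes at given points $y_i$ and consider

$$\min_X\ \sum_e w_e\|(HX)_e\|\quad\text{subject to}\quad x_i=y_i,\ i\in\mathcal T. \tag{2.5}$$

This includes the geometric median, multifacility location, and Steiner trees with a given topology [22].

## 3. Convergence Analysis.

We use two assumptions.

**Assumption 3.1.** The graph $G$ is simple, undirected and connected, $n\ge2$, and all $w_e>0$.

Cycles are allowed, and the degrees and weights are unrestricted. The second assumption is needed only for the general problem (1.1).

**Assumption 3.2.** Each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex. We put $\kappa=\max\{2,\max_iL_i/\mu_i\}$.

Let $\Pi$ be the number of simple paths and cycles of $G$. Then $\Pi\le4n^\ell$ in general, and $\Pi\le n^2$ on a tree.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 3.1 holds and that either $q\ge C(\ell+\log\Pi)$ or $N=1$. Then Algorithm 2.1 satisfies*

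$$\mathbb E\big[Q(V_{t+1})-Q^*\mid V_t\big]\le\tfrac12\big(Q(V_t)-Q^*\big)+\eta, \tag{3.1}$$

*and consequently*

$$\mathbb E\|X(V_t)-X^*\|_A^2\le2^{-t}\|Y\|_A^2+4\eta. \tag{3.2}$$

**Remark 3.4.** The block size is $O(\ell\log n)$ in general and $O(\ell+\log n)$ on trees. It does not depend on $p$, the data, the weights or the target accuracy. The rate is global and needs no strict complementarity. The reduction gains something only when $p$ exceeds the block size.

We count operations on real numbers, including square roots and Gaussian draws. For $0<\varepsilon\le1/2$, set

$$\Lambda=\frac{np}{\varepsilon}\cdot\frac{\max_i a_i}{\min_i a_i}.$$

The notation $\tilde O$ hides a fixed power of $\log\Lambda$. In one *round*, every edge carries $O(p)$ numbers. For decentralized statements, we assume that a depth-first search (DFS) tree of $G$ has been fixed in advance.

**Theorem 3.5.** *Under Assumption 3.1, an $\varepsilon$-solution of (2.1) can be computed with probability at least $1-\varepsilon$ at either of the following costs.*

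*(a) The expected number of operations is $\tilde O(mp\,\ell^2\min\{p,\ell\}^2)$. On a tree it is $\tilde O(np\min\{p,\ell\}^2)$.*

*(b) For fixed $\ell$, a decentralized implementation uses $\tilde O(1)$ rounds and $\tilde O(mp)$ operations in total. Here the constants and the power of the logarithm depend on $\ell$.*

The edge weights do not enter these bounds. The logarithmic dependence on the node weights lets us treat pinned and free nodes as limiting cases.

**Corollary 3.6.** *Under Assumption 3.1, a $(1+\varepsilon)$-approximate solution of (2.5) can be computed with the probability and costs of Theorem 3.5, where now $\Lambda=np\max_ew_e/(\varepsilon\min_ew_e)$.*

When $p$ is much larger than $n$, a different algorithm removes the restriction on paths.

**Theorem 3.7.** *Under Assumption 3.1, an $\varepsilon$-solution of (2.1) can be computed with probability at least $1-\varepsilon$ in $\tilde O(mp+n^{O(1)})$ expected operations. On every tree, this algorithm has a decentralized implementation with $\tilde O(\ell+n^2/p)$ rounds.*

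We now return to general losses. Put $a_i=L_i$ and $\Delta^2=\sum_i\|\nabla f_i(0)\|^2/L_i$, and let $\tilde O$ also hide powers of $\log\kappa$.

**Theorem 3.8.** *Suppose that Assumptions 3.1 and 3.2 hold. With probability at least $1-\varepsilon$, a point with $F(X)-\min F\le\varepsilon\Delta^2$ can be computed using*

$$T=\lceil\sqrt\kappa\,\log(4\kappa/\varepsilon)\rceil$$

*gradient evaluations per node. The remaining cost is $\tilde O(\sqrt\kappa)$ times any one of the costs in Theorems 3.5 and 3.7. In particular, for fixed $\ell$ it is $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(\sqrt\kappa\,mp)$ operations.*

**Remark 3.9.** To compare with [20], take a tree with unit weights and maximum degree $d$. The largest branch at a centroid has a size $s$ with $(n-1)/d\le s\le n/2$. Testing the Laplacian on the centered indicator of this branch gives $\lambda_{\min}(HH^\top)\le2/s$. Since $\lambda_{\max}(HH^\top)\ge d$, we get $\kappa_B\ge ds/2\ge(n-1)/2$. On the two-star network the same estimate gives $\kappa_B\ge n^2/8$. There, Theorem 3.8 replaces the quadratic dependence on $n$ by a polylogarithmic one, and $L/\mu$ by $\sqrt\kappa$. Unlike [20], however, we use the specific form of the penalty.

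The last result explains why long paths appear in our bounds.

**Theorem 3.10.** *Let $\theta\ge0$. Suppose that an algorithm computes $\varepsilon$-solutions of (2.1) on paths, for arbitrary $a_i>0$, in $\tilde O((np)^{1+\theta})$ operations. Let $M\in\mathbb R^{k\times k}$ have singular values in $[1/\chi,1]$, and let $\|b\|=1$. Then a vector $z$ with $\|Mz-b\|\le\varepsilon$ can be found in $k^{2+2\theta}\operatorname{polylog}(k\chi/\varepsilon)$ operations, with the same success probability.*

**Remark 3.11.** Consider any class of connected graphs that is closed under taking connected subgraphs. If $\ell$ is bounded on the class, then (2.1) is solved on it in $\tilde O(mp)$ operations. Otherwise the class contains every path, and such a bound would solve dense linear systems in nearly quadratic time. The fastest known methods for these systems take matrix multiplication time, currently about $k^{2.37}$. This barrier is conditional, and its proof uses unequal node weights.

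## 4. Conclusion.

A random rotation separates the network Lasso into problems whose dimension is set by the longest path of the graph. On graphs without long paths, this gives nearly linear time regardless of the rank or conditioning of the incidence matrix. We do not settle the complexity of long paths with equal node weights and $p$ comparable to $n$. We also do not know whether $\operatorname{poly}(\ell,\log\Lambda)$ rounds always suffice. The block solvers were chosen for their provable bounds, and we make no claim about practical speed.

## Appendix A. Proof of Theorem 3.3.

Write $K=HA^{-1}H^\top$, and $R=\operatorname{diag}(\rho)$ for $\rho\in\mathbb R^m$. We first express the dual error as an infimum of nonnegative terms.

**Lemma A.1.** *Allow $w_e\ge0$. Let $V$ be feasible for (2.2), with slacks $s_e$, and put $Z_\rho=RV-HX(V)$. Then*

$$2\big(Q(V)-Q^*\big)=\inf_{\rho>0}\Big\{\sum_e\rho_es_e+\operatorname{tr}\big(Z_\rho^\top(K+R)^{-1}Z_\rho\big)\Big\}. \tag{A.1}$$

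*Proof.* Attach the multiplier $\rho_e/2$ to the constraint $\|v_e\|^2\le w_e^2$. At the point $V+D$, the Lagrangian equals

$$Q(V)-\tfrac12\sum_e\rho_es_e+\langle Z_\rho,D\rangle+\tfrac12\langle D,(K+R)D\rangle .$$

For $\rho>0$, its minimum over $D$ is $Q(V)$ minus half the expression in braces.

The optimal value of (2.2) is a convex function of the squared radii. It is lower semicontinuous by compactness, so there is no duality gap, even when some radii vanish. The dual function is concave and finite at $\rho=\mathbf 1$. Hence its suprema over $\rho\ge0$ and over $\rho>0$ agree. ∎

The next lemma shows that the trace in (A.1) combines only a few rows at a time.

**Lemma A.2.** *For every $\rho>0$ there are finitely many vectors $c_J\in\mathbb R^m$, each supported within a simple path or cycle of $G$, such that*

$$\operatorname{tr}\big(Z^\top(K+R)^{-1}Z\big)=\sum_J\|c_J^\top Z\|^2$$

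*for every matrix $Z$ with $m$ rows.*

*Proof.* It suffices to treat one column $z$. The Woodbury identity gives

$$z^\top(K+R)^{-1}z=\min_{x\in\mathbb R^n}\ x^\top Ax+(z-Hx)^\top R^{-1}(z-Hx). \tag{A.2}$$

Set
$$\hat H=\begin{pmatrix}A^{1/2}\\R^{-1/2}H\end{pmatrix},\qquad\hat z=\begin{pmatrix}0\\R^{-1/2}z\end{pmatrix}.$$
The minimum in (A.2) is the squared distance from $\hat z$ to the range of $\hat H$, which is a ratio of Gram determinants. By the Cauchy–Binet formula, it equals

$$\frac1{\det(\hat H^\top\hat H)}\sum_{|J|=n+1}\det\big(\hat H_J,\hat z_J\big)^2,$$

where $J$ ranges over sets of rows.

Expanding along the last column gives $\det(\hat H_J,\hat z_J)=\xi_J^\top\hat z$. The cofactor vector $\xi_J$ is supported in $J$, is independent of $z$, and satisfies $\xi_J^\top\hat H=0$. If $\xi_J\ne0$, then $\hat H_J$ has rank $n$, so its left null space is a line. The support of $\xi_J$ is therefore a minimal dependent set of rows.

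Form $G^+$ by joining a new node to every node of $G$. Up to row scaling, $\hat H$ is the incidence matrix of $G^+$ with the new node's column deleted. Its minimal dependent sets are the cycles of $G^+$. Such a cycle meets $\mathcal E$ in a simple path or a cycle. We take $c_J$ to be $R^{-1/2}$ times the $\mathcal E$-part of $\xi_J$, divided by $\det(\hat H^\top\hat H)^{1/2}$. ∎

**Lemma A.3.** *There are absolute constants $c,q_0>0$ with the following property. Let $q\ge q_0$, fix a block $b$, and let $\mathcal L\subset\mathbb R^p$ be a subspace of dimension $k$. With probability at least $1-2\cdot101^ke^{-cq}$,*

$$N\|(z\Omega)^b\|^2\ge\tfrac34\|z\|^2\qquad\text{for all }z\in\mathcal L. \tag{A.3}$$

*Proof.* For a unit vector $z$, the vector $\sqrt N(z\Omega)^b=\sum_j\pm z^jO_j$ is distributed as $\sum_j\|z^j\|u_j$, with independent $u_j$ uniform on $S^{q-1}$. Its norm $g$ is a 1-Lipschitz function of $(u_1,\dots,u_N)$, and $\mathbb Eg^2=1$.

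The logarithmic Sobolev inequality on the sphere tensorizes. It gives $\mathbb P(|g-\mathbb Eg|>t)\le2e^{-c'qt^2}$ with an absolute constant $c'$ [13, Chapter 5]. Thus $\operatorname{Var}g=O(1/q)$ and $|\mathbb Eg-1|\le0.05$ for $q\ge q_0$. It follows that $\mathbb P(|g-1|>0.1)\le2e^{-cq}$.

Apply this to a $0.02$-net of the unit sphere of $\mathcal L$ with at most $101^k$ points. If every net point has $|g-1|\le0.1$, then the map $z\mapsto\sqrt N(z\Omega)^b$ has norm at most $1.1/0.98$ on $\mathcal L$. Its least singular value there is at least $0.9-0.02\cdot1.1/0.98>\sqrt{3/4}$. ∎

*Proof of Theorem 3.3.* For $N=1$, (3.1) is immediate. Otherwise, condition on $V=V_t$ and put $\delta=Q(V)-Q^*$. For each simple path or cycle $\pi$, define

$$\mathcal L_\pi=\operatorname{span}\{v_e,\ (HX(V))_e:\ e\in\pi\}.$$

This subspace has dimension at most $2\ell$ and depends on neither $\rho$ nor $\Omega$. Call block $b$ *good* if (A.3) holds on every $\mathcal L_\pi$. For a sufficiently large $C$, Lemma A.3 and a union bound show that each block is good with probability at least $3/4$.

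Let $Q_b$ be the objective of block $b$. The point $(V\Omega)^b$ is feasible for that block, with slacks $s_e/N$. Let $\delta_b\ge0$ be its objective error. The matrix in Lemma A.1 for this block is $(Z_\rho\Omega)^b$. Lemmas A.1 and A.2 therefore give

$$2\delta_b=\inf_{\rho>0}\Big\{\frac1N\sum_e\rho_es_e+\sum_J\big\|(c_J^\top Z_\rho\Omega)^b\big\|^2\Big\}.$$

For every $\rho$ and $J$, the vector $c_J^\top Z_\rho$ lies in some $\mathcal L_\pi$. On a good block, each term in braces is thus at least $3/(4N)$ times the corresponding term for the full problem. This holds for all $\rho$ simultaneously, so $\delta_b\ge3\delta/(4N)$. Hence $\mathbb E\sum_b\delta_b\ge9\delta/16$.

Rotation invariance and separability give

$$Q(V_{t+1})=\sum_bQ_b(U^b)\le\sum_b\Big(Q_b\big((V\Omega)^b\big)-\delta_b+\frac\eta N\Big)=Q(V)-\sum_b\delta_b+\eta.$$

This proves (3.1). Iterating, and using $Q(0)-Q^*\le\frac12\|Y\|_A^2$ and (2.3), proves (3.2). ∎

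## Appendix B. Proofs of Theorem 3.5 and Corollary 3.6.

The case $Y=0$ is trivial. Otherwise, rescale $(a,w)$ and then $(Y,w)$ so that $\max_ia_i=1$ and $\|Y\|_A=1$. Put $\alpha=\min_ia_i$. A quantity is *polynomially bounded* if it is at most $\Lambda^{O(1)}$. It is *polynomially small* if it equals $\Lambda^{-C'}$ for a sufficiently large constant $C'$.

**Lemma B.1.** *Replacing $w_e$ by $\min\{w_e,2\sqrt n\}$ does not change $X^*$. Moreover, if $\|X-X^*\|_A\le d\le1$, then an $O(md\sqrt{n/\alpha})$-solution of the original problem can be obtained from $X$ in $O(mp)$ operations and $O(\ell)$ rounds.*

*Proof.* For any weights, $P(X^*)\le P(0)$ gives $\|Y-X^*\|_A\le1$. Suppose that $e=\{i,j\}$ has $x_i^*\ne x_j^*$. Let $u$ be the unit vector along $x_i^*-x_j^*$, and let $S=\{k:\langle x_k^*-x_j^*,u\rangle>0\}$. Summing the optimality conditions over $S$ gives

$$\sum_{k\in S}a_k\langle y_k-x_k^*,u\rangle=\sum_{\{k,k'\}\in\mathcal E:\ k\in S,\ k'\notin S}w_{kk'}\frac{\langle x_k^*-x_{k'}^*,u\rangle}{\|x_k^*-x_{k'}^*\|}\ \ge\ w_e.$$

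The left side is at most $\sqrt n$. Consequently, the minimizer of the capped problem is constant across every edge with $w_e\ge2\sqrt n$. The capped and original objectives agree at that point, and the capped one is never larger. So the minimizers coincide.

Now replace $X$ by its $a$-weighted average on each connected component of these heavy edges. This is an $A$-orthogonal projection onto a subspace containing $X^*$, so the distance to $X^*$ stays at most $d$. Heavy edges then contribute nothing, and the objective error is at most $d+d^2/2+4md\sqrt{n/\alpha}$. Each component has diameter less than $\ell$, which gives the bound on rounds. ∎

From now on the weights are capped, so every block radius is at most $2\sqrt n$. We use the following result.

**Fact 1** (Dong, Lee and Ye [8, Theorem 1.1]). Consider $\min\{c^\top x:Cx=d,\ l\le x\le u\}$ with $k$ variables and $C$ of full row rank. Join two rows when they have nonzero entries in a common column, and suppose that a tree decomposition of this graph with width $\tau'$ is given. Suppose that some feasible point satisfies $l+r\le x\le u-r$. Then, for $0<\varepsilon'\le 1/2$, a feasible point with objective error at most $\varepsilon'\|c\|\|u-l\|$ can be found in expected time $k\tau'^2$, up to a factor polylogarithmic in $k$ and $\|u-l\|/(r\varepsilon')$.

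**Lemma B.2.** *Given a tree decomposition of $G$ with bags of at most $\tau$ nodes, a block problem can be solved to polynomially small error in $\tilde O(m\tau^2q^3)$ expected operations.*

*Proof.* We approximate squares by a relaxed form of the sawtooth construction in [23]. Let $\xi=4^{-J}$, with $J=O(\log\Lambda)$. To a variable $\sigma=\sigma_0\in[-1,1]$, attach variables $\sigma_1,\dots,\sigma_J\in[-1,1]$, the inequalities $\sigma_j\ge\pm2\sigma_{j-1}-1$, and the affine form

$$\lambda(\sigma)=\sum_{j=1}^J4^{-j}(2\sigma_j+1).$$

The choice $\sigma_j=2|\sigma_{j-1}|-1$ gives $\sigma_{j-1}^2=(\sigma_j^2+2\sigma_j+1)/4$, and hence $\lambda(\sigma)\le\sigma^2$. Conversely, if the inequalities are violated by at most $\xi$, then $\sigma_{j-1}^2\le(\sigma_j^2+2\sigma_j+1)/4+5\xi/4$. Iterating gives

$$\sigma^2\le\lambda(\sigma)+3\xi. \tag{B.1}$$

*The linear program.* Let the block have data $y_{ik}$ and radii $r_e$. With $\Theta=3n^{3/2}/\sqrt\alpha$, write

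$$u_{ek}=r_e\sigma^{ek},\qquad\sigma^{ik}=\Theta^{-1}\big(\sqrt{a_i}\,y_{ik}-(H^\top U)_{ik}/\sqrt{a_i}\big).$$

If all $\sigma^{ek}$ lie in $[-1,1]$, then so do all $\sigma^{ik}$, and $2Q_b(U)/\Theta^2=\sum_{i,k}(\sigma^{ik})^2$. Attach a chain to each of these variables, and write each equation for $\sigma^{ik}$ as two inequalities. Minimize $\sum_{i,k}\lambda(\sigma^{ik})$ subject also to $\sum_k\lambda(\sigma^{ek})\le1$ for every edge. The optimum of this program is at most $2Q_b^*/\Theta^2$.

Suppose that a point of the box violates each inequality by at most $\xi$ and exceeds the optimum by at most $\xi$. By (B.1), $\sum_k(\sigma^{ek})^2\le1+4q\xi$. Dividing all edge variables by $1+4q\xi$ gives a feasible $U$, whose node values differ from the $\sigma^{ik}$ by at most $5q\xi$. A second use of (B.1) gives $Q_b(U)\le Q_b^*+7\Theta^2nq^2\xi$. This error is polynomially small for a suitable $J$.

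*Applying Fact 1.* Write the program as $\min\{c^\top\sigma:C\sigma\le d\}$ over the box, dropping the constant in the objective. Let $\beta\ge1$ be a polynomial bound on every $|d_j|+\|C_j\|_1$. Solve instead

$$\min\ c^\top\sigma+\frac{2\|c\|_1+1}\xi\sum_jt_j\quad\text{subject to}\quad C\sigma+s-t=d,\quad0\le s,t\le3\beta,$$

again with $\sigma$ in the box. The equality system has full row rank. The point $\sigma=0$, $s=(3\beta+d)/2$, $t=(3\beta-d)/2$ shows that we may take $r=1$. The new optimum is at most the old one. So a solution with error at most $\xi$ has all $t_j\le\xi$ and satisfies the required objective bound.

There are $O(mqJ)$ variables, and each node and each edge owns $O(qJ)$ rows. A column meets only the rows of one node, or those of one edge and its endpoints. In every bag for $G$, replace each node by its rows. For each edge, attach a leaf bag holding the rows of the edge and its endpoints to a bag that contains both endpoints. The result is a tree decomposition of width $O(\tau qJ)$, and Fact 1 gives the claim. ∎

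For the decentralized solver we use the ellipsoid method.

**Fact 2** ([9, Theorem 4.3.13]). Let $\varphi:\mathbb R^q\to\mathbb R$ be convex, with a minimizer in a known ball of radius $r\ge2$ about the origin. Suppose that an oracle evaluates $\varphi$ at rational points to any requested accuracy, with answers of polynomial length. Then a point with objective error at most $\varepsilon'$ can be found in time polynomial in $q$, $\log r$ and $\log(1/\varepsilon')$. This also bounds the number and the length of the queries.

**Lemma B.3.** *For fixed $\ell$ and $q=O(\log n)$, a block problem can be solved to polynomially small error with $\tilde O(1)$ exchanges of $O(q)$ numbers per edge, and with $\tilde O(m)$ operations.*

*Proof.* For a polynomially small $\zeta$, replace the edge terms of the block's primal problem by

$$h_e(z)=\max_{\|u\|\le r_e}\ \langle u,z\rangle-\tfrac\zeta2\|u\|^2.$$

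Call the new objective $P_\zeta$ and its minimizer $X_\zeta$. Let $U(X)$ collect the maximizers at $z=(HX)_e$. It is always feasible, and it is $1/\zeta$-Lipschitz in $HX$. By duality, $U(X_\zeta)$ minimizes $Q_b(U)+\frac\zeta2\|U\|_F^2$ over the feasible set, so its error in $Q_b$ is at most $2\zeta mn$. Since $P_\zeta$ is 1-strongly convex in the $A$-norm, it suffices to minimize $P_\zeta$ to polynomially small error.

The DFS tree has at most $\ell$ levels, and every edge of $G$ joins a node to one of its ancestors. Given the values at the ancestors of $i$, define

$$\varphi_i(x_i)=\tfrac{a_i}2\|x_i-y_i\|^2+\sum_{\substack{\{i,j\}\in\mathcal E\\ j\text{ ancestor of }i}}h_{ij}(x_i-x_j)+\sum_{c\text{ child of }i}\Phi_c,\qquad\Phi_i=\min_{x_i}\varphi_i(x_i).$$

Here $\Phi_c$ depends on $x_i$ and on the values at the ancestors of $i$. All these functions are convex. Projecting the subtree's variables onto a ball that contains the data and the ancestor values increases no term. So $\varphi_i$ has a minimizer in that ball.

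Node $i$ evaluates $\Phi_i$ using Fact 2. To evaluate $\varphi_i$ to accuracy $\varepsilon'$, it sends the current values to all its children at once, requests accuracy $\varepsilon'/n$ from each, and adds the answers. The function values grow at most quadratically, so the answers have polynomial length. Fact 2 is nested at most $\ell$ times. For fixed $\ell$, the number of exchanges and the work per edge are therefore polynomial in $\log\Lambda$.

Finally, fix the $x_i$ from the root downward, each by one more minimization. The errors add, because $P_\zeta(X)-\min P_\zeta=\sum_i(\varphi_i(x_i)-\Phi_i)$. ∎

*Proof of Theorem 3.5.* Choose $q$ from Theorem 3.3 and the stated bounds on $\Pi$, so that $q=\tilde O(\min\{p,\ell\})$. Run Algorithm 2.1 on the capped problem with a polynomially small $\eta$ and $T=O(\log\Lambda)$. By (3.2) and Markov's inequality, $X(V_T)$ is polynomially close to $X^*$ with probability at least $1-\varepsilon$. Lemma B.1 converts it into an $\varepsilon$-solution.

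Drawing $\Omega$ costs $O(pq^2)$ operations, and applying it to all rows costs $O(mp(q+\log p))$.

For (a), the $N$ block problems cost $\tilde O(mp\tau^2q^2)$ in total by Lemma B.2. The root paths of a DFS tree form a tree decomposition with $\tau\le\ell$, and a tree has one with $\tau=2$.

For (b), the normalizing constants are aggregated in $O(\ell)$ rounds. The root broadcasts the $pq$ numbers defining $\Omega$ in $O(\ell+q)$ rounds, and the nodes rotate their data locally. The $N$ copies of Lemma B.3 run simultaneously, so each message has $O(Nq)=O(p)$ numbers. ∎

*Proof of Corollary 3.6.* Assume that the pinned points are not all equal. Translate and rescale so that one of them is $0$, their largest norm is $1$, and $\min_ew_e=1$. Let $\bar w=\sum_ew_e$. By connectivity, the optimum $S^*$ of (2.5) lies in $[1,2\bar w]$. By projection, it is attained in the unit ball.

For $0<\beta\le1$, set $a_i=1/\beta$ on pinned nodes. On free nodes, set $a_i=\beta$ and $y_i=0$. Then $P^*\le S^*+\beta n/2$ and $\|Y\|_A^2\le n/\beta$. Thus a $(\beta^2/n)$-solution satisfies $P(X)\le S^*+\beta n$.

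Each pinned node then lies within $\sqrt{2\beta(2\bar w+n)}$ of its prescribed point. Moving these nodes back increases the network length by at most $2\bar w\sqrt{2\beta(2\bar w+n)}$. A polynomially small $\beta$ makes the total excess at most $\varepsilon\le\varepsilon S^*$. ∎

## Appendix C. Proof of Theorem 3.7.

Normalize and cap as in Appendix B. For $\Gamma\succeq0$, the function $\psi_\Gamma(\rho)=\frac12\operatorname{tr}((K+R)^{-1}\Gamma)$ is convex in $\rho>0$ and linear in $\Gamma$. Take $\Gamma=HYY^\top H^\top$. By (A.2),

$$\Psi(\rho):=\psi_\Gamma(\rho)+\tfrac12\sum_e\rho_ew_e^2=\min_X\ \tfrac12\|X-Y\|_A^2+\sum_e\Big(\frac{\|(HX)_e\|^2}{2\rho_e}+\frac{\rho_ew_e^2}2\Big).$$

The minimizer $X_\rho$ solves

$$(A+H^\top R^{-1}H)X_\rho=AY, \tag{C.1}$$

and $P(X_\rho)\le\Psi(\rho)$.

Restrict $\rho$ to $\mathcal B=[\zeta,1/\zeta]^m$, with $\zeta$ polynomially small. Taking $\rho_e$ to be the point of $[\zeta,1/\zeta]$ nearest to $\|(HX^*)_e\|/w_e$ shows that

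$$\min_{\mathcal B}\Psi\le P^*+\tfrac\zeta2\sum_e\big(w_e^2+\|(HX^*)_e\|^2\big).$$

By strong convexity of $P$ and Lemma B.1, it suffices to minimize $\Psi$ on $\mathcal B$ to polynomially small error.

A suitably scaled subsampled randomized Hadamard transform $S$ with $\tilde O(n)$ columns satisfies $YY^\top\preceq YSS^\top Y^\top\preceq2YY^\top$ with probability at least $1-\varepsilon/2$, and $YS$ costs $\tilde O(np)$ operations [21]. Put $\tilde\Gamma=HYSS^\top Y^\top H^\top$ and $g=\psi_{\tilde\Gamma}$. Then both $g-\Psi$ and $\Psi-g/2$ are convex.

We use the Bregman gradient method [3, 15]. From $\rho$, compute $\rho^+\in\mathcal B$ such that

$$\langle\nabla\Psi(\rho)+\nabla g(\rho^+)-\nabla g(\rho),\ \rho'-\rho^+\rangle\ge-\eta\qquad\text{for all }\rho'\in\mathcal B. \tag{C.2}$$

Let $D_g$ be the Bregman divergence of $g$, and let $\rho^*$ minimize $\Psi$ on $\mathcal B$. The two convexity properties and the three-point identity give

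$$\begin{aligned}\Psi(\rho^+)&\le\Psi(\rho)+\langle\nabla\Psi(\rho),\rho^+-\rho\rangle+D_g(\rho^+,\rho)\\&\le\Psi(\rho)+\langle\nabla\Psi(\rho),\rho^*-\rho\rangle+D_g(\rho^*,\rho)-D_g(\rho^*,\rho^+)+\eta\\&\le\Psi(\rho^*)+\tfrac12D_g(\rho^*,\rho)-D_g(\rho^*,\rho^+)+\eta.\end{aligned}$$

After $t$ steps, the objective error is at most $2^{-t}D_g(\rho^*,\rho_0)+2\eta$. On $\mathcal B$ we have $\|(K+R)^{-1}\|\le1/\zeta$, so the first two derivatives of $g$ and $\Psi$ are polynomially bounded. Thus $O(\log\Lambda)$ steps suffice.

It remains to implement (C.2). We have

$$\partial_e\Psi(\rho)=\tfrac12\big(w_e^2-\|(HX_\rho)_e\|^2/\rho_e^2\big).$$

Equation (C.1) consists of $p$ symmetric diagonally dominant systems. Each is solved to polynomially small error, with polynomially small failure probability, in $\tilde O(m)$ expected operations [19].

Given the gradient, we minimize $g$ plus an explicit linear function over $\mathcal B$. The ellipsoid method [9] reaches objective error $\eta'$ in $\operatorname{poly}(n,\log(\Lambda/\eta'))$ operations. Compare the resulting point $\rho^+$ with $\rho^++\sqrt{\eta'}(\rho'-\rho^+)$ and use the Hessian bound. This gives (C.2) with $\eta=\Lambda^{O(1)}\sqrt{\eta'}$, up to the polynomially small error in the gradient. The operation count follows.

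On a tree, the root broadcasts $S$ and gathers $YS$ and the weights in $\tilde O(\ell+n^2/p)$ pipelined rounds. In each step, it distributes $\rho$ and gathers the gradient in $O(\ell+n/p)$ rounds. The nodes solve (C.1) exactly in $O(\ell)$ rounds, by eliminating from the leaves to the root and substituting back. ∎

## Appendix D. Proof of Theorem 3.8.

Write $f(X)=\sum_if_i(x_i)$. Let $X^\star$ minimize $F$, with value $F^\star$. In the $A$-inner product, $f$ is 1-smooth and $1/\kappa$-strongly convex. Since the penalty is nonnegative and vanishes at $0$,

$$F(X)\ge F(0)-\Delta\|X\|_A+\|X\|_A^2/(2\kappa).$$

Hence $F(0)-F^\star\le\kappa\Delta^2/2$ and $\|X^\star\|_A\le2\kappa\Delta$.

Start from $X_0=Z_0=0$. At step $k$, put $Y_k=Z_{k-1}-A^{-1}\nabla f(Z_{k-1})$, let $X_k$ be an $\varepsilon'$-solution of (2.1) with data $Y_k$, and set

$$Z_k=X_k+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(X_k-X_{k-1}).$$

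Take $\varepsilon'=\varepsilon/(96^2T^2\kappa^3)$. All $T$ calls then succeed with probability at least $1-\varepsilon$.

By Schmidt, Le Roux and Bach [18, Proposition 4], if the first $k$ proximal objective errors are at most $\nu$, then

$$\sqrt{F(X_k)-F^\star}\le(1-\kappa^{-1/2})^{k/2}\sqrt{2(F(0)-F^\star)}+3k\sqrt{\kappa\nu}. \tag{D.1}$$

We show by induction that $\|Y_k\|_A\le16\kappa\Delta$ for $k\le T$. The gradient step is nonexpansive in the $A$-norm, so $\|Y_{k+1}\|_A\le\|Z_k\|_A+\Delta$. This gives the case $k=1$.

If the bound holds through step $k$, we may take $\nu=\varepsilon'(16\kappa\Delta)^2$. The last term of (D.1) is then at most $\sqrt\varepsilon\,\Delta/2$, and the whole right side is at most $\frac32\sqrt\kappa\,\Delta$. Strong convexity gives $\|X_k-X^\star\|_A\le3\kappa\Delta$, so $\|X_k\|_A\le5\kappa\Delta$. The same holds for $X_{k-1}$. Therefore $\|Z_k\|_A\le15\kappa\Delta$, which closes the induction.

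At $k=T$, the first term of (D.1) is also at most $\sqrt\varepsilon\,\Delta/2$. Thus $F(X_T)-F^\star\le\varepsilon\Delta^2$. ∎

## Appendix E. Proof of Theorem 3.10.

Let $M_i$ be the rows of $M$, and let $z^\circ=M^{-1}b$. Then $\|M_i\|\le1$ and $\|z^\circ\|\le\chi$. Take $p=k$ and a path with nodes $0,\dots,2k$, where $(HX)_j=x_j-x_{j-1}$. Label its edges by the pairs $(i,\pm)$, for $1\le i\le k$.

Fix parameters $\beta\ge1$ and $0<\alpha\le1$. For the edge $j$ labeled $(i,\pm)$, set

$$c_j=\pm\beta M_i,\qquad w_j^2=2\chi^2+\beta^2\|M_i\|^2\pm2\beta b_i.$$

Let $C$ have rows $c_j$. Set $a_0=a_{2k}=1$, set $a_j=\alpha$ at the other nodes, and put $Y=A^{-1}H^\top C$. This construction takes $O(k^2)$ operations.

Substitute $V=C+Z$ in (2.2). The objective and the constraints become

$$Q=\tfrac12\|z_1\|^2+\tfrac12\|z_{2k}\|^2+\frac1{2\alpha}\sum_{j<2k}\|z_j-z_{j+1}\|^2,$$

$$\|z_j\|^2\pm2\beta\big(\langle M_i,z_j\rangle-b_i\big)\le2\chi^2. \tag{E.1}$$

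The choice $z_j=z^\circ$ for all $j$ is strictly feasible. In particular, $w_j^2>0$ and $Q^*\le\chi^2$.

At the optimum, $x_0^*=z_1$, and the Cauchy–Schwarz inequality gives $\|z_j-z_1\|\le2\chi\sqrt{k\alpha}$ for all $j$. Using (E.1) with both signs, we obtain

$$|\langle M_i,x_0^*\rangle-b_i|\le\chi^2/\beta+2\chi\sqrt{k\alpha}\qquad(1\le i\le k).$$

Choose $\beta=4\sqrt k\,\chi^2/\varepsilon$ and $\alpha=(\varepsilon/(8k\chi))^2$. Then $\|Mx_0^*-b\|\le\varepsilon/2$.

An $\varepsilon'$-solution satisfies $\|x_0-x_0^*\|^2\le2\varepsilon'\|Y\|_A^2$, and $\|Y\|_A^2\le4(2k+1)\beta^2/\alpha$. So an $\varepsilon'$ that is polynomially small in $k\chi/\varepsilon$ makes $z=x_0$ satisfy $\|Mz-b\|\le\varepsilon$. For this instance, $np=O(k^2)$ and $\log\Lambda=O(\log(k\chi/\varepsilon))$. ∎
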